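# A Short Proof of Weak Convergence for the Forward-backward Penalty Scheme without Inf-compactness

Claude

*Autonomous unpublished manuscript*

**Abstract** Noun and Peypouquet proved that the forward-backward penalty scheme converges weakly to a solution of a constrained convex minimization problem in a Hilbert space, with no inf-compactness assumption. They require a solution to exist, a qualification condition, a penalization function with Lipschitz gradient, the Attouch–Czarnecki summability condition, and restrictions on the stepsizes and on the growth of the penalization parameters. Their argument builds on an earlier analysis of the scheme for monotone inclusions. We give a short, self-contained proof under the same hypotheses, in which one telescoping inequality yields both conditions of Opial's Lemma.

**Keywords** constrained convex optimization · forward-backward algorithms · exterior penalization · Lyapunov analysis

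**Mathematics Subject Classification** 46N10 · 65K10 · 90C25

## 1 Introduction

Attouch, Czarnecki and Peypouquet introduced in [1] an algorithm for constrained convex minimization that follows a gradient step on a penalization function with a proximal step on the objective. Their weak convergence theorem needs one of the two functions to be inf-compact. Noun and Peypouquet [2, Theorem 3.1] replaced this requirement by an upper bound on the increments of the penalization parameters, and kept the other hypotheses of [1]. The aim of this note is to prove their theorem more simply, under exactly their hypotheses ($\mathbf H_1$–$\mathbf H_5$ below).

The proof in [2] has three stages. It first takes from [1, Proposition 11] the convergence of the distance to each solution, together with the summability of the penalties, of their squared gradients and of the squared displacements. It then shows that the penalized values converge. Finally, a separate summation bounds their limit. Here the three stages become one, and nothing is taken from the convergence analysis in [1] or [2]. We never estimate the norm of the gradient, and the squared displacements drop out within each iteration. Instead, we isolate one nonnegative residual that controls the infeasibility, the penalized value and the cost of raising the penalization parameter, and we show that it is summable.

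Several ingredients come from earlier work. The use of the Fenchel conjugate in Lemma 3.1 is due to Attouch and Czarnecki [3]; see [4] for its discrete form. Energies that add a squared distance to a penalized value were used for smooth objectives in [5, 6]. The closest argument is that of Boţ, Chenchene, Csetnek and Hulett [7, Section 2], from which we borrow two devices. One is to combine the proximal-gradient inequality at the current iterate and at a solution, so that the displacement term has a favorable sign. The other is to compare the energies given by two values of a parameter. The analysis in [7] allows composite functions and also gives rates. However, in the notation below, it assumes that $\Phi$ is bounded from below, that $\lambda_n\beta_n$ is constant and that $\beta_n$ follows a power law, so it does not cover the theorem of [2]. An extension of that theorem to a more general splitting was proved in [8], along lines similar to those of [2].

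Section 2 recalls the problem and the algorithm. Section 3 contains the hypotheses, the theorem and its proof. Section 4 comments on the scope of the argument.

## 2 General Setting

Throughout, $\mathcal H$ is a real Hilbert space. We write $\delta_C$, $N_C$ and $\sigma_C$ for the indicator function, the normal cone and the support function of a closed convex set $C$. Thus $\sigma_C(q)=\langle q,u\rangle$ whenever $q\in N_C(u)$. The Fenchel conjugate of a function $\Psi$ is $\Psi^*(q)=\sup_x\{\langle q,x\rangle-\Psi(x)\}$.

### 2.1 The Constrained Minimization Problem

Let $\Phi:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, lower-semicontinuous and convex. Let $\Psi:\mathcal H\to\mathbb R$ be convex and differentiable with $\min\Psi=0$, and set $C=\operatorname{Argmin}\Psi$. The problem is

$$(\mathcal P)\qquad \text{Find } x^*\in\mathcal S=\operatorname{Argmin}\{\Phi(x):x\in C\},$$

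and we assume that $\mathcal S\neq\emptyset$. The function $\Phi$ need not be bounded from below on $\mathcal H$.

### 2.2 The Forward-Backward-Penalty Scheme

Given positive stepsizes $(\lambda_n)$ and positive penalization parameters $(\beta_n)$, the algorithm of [1] is

$$(FBP)\qquad\begin{cases}x^1\in\mathcal H,\\ x^{n+1}=(I+\lambda_n\partial\Phi)^{-1}\big(x^n-\lambda_n\beta_n\nabla\Psi(x^n)\big),\quad n\ge1.\end{cases}$$

Its $n$-th iteration is a proximal-gradient step of size $\lambda_n$ for the penalized function

$$\Omega_n=\Phi+\beta_n\Psi.$$

For example, when $\Phi$ is an indicator function, $(FBP)$ is the gradient projection method applied to $\Psi$.

## 3 The Convergence Result and its Proof

The hypotheses are those of [2].

$\mathbf H_1$: The sum $\partial\Phi+N_C$ is maximal monotone.

$\mathbf H_2$: $(\lambda_n)\in\ell^2\setminus\ell^1$.

$\mathbf H_3$: $\nabla\Psi$ is $L_\Psi$-Lipschitz, and there are constants $\gamma,\Gamma$ with $0<\gamma\le\lambda_n\beta_n\le\Gamma<2/L_\Psi$ for all large $n$.

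$\mathbf H_4$: $\sum_{n=1}^\infty\left[\Psi^*(p/\beta_n)-\sigma_C(p/\beta_n)\right]<\infty$ for every $p$ in the range of $N_C$.

$\mathbf H_5$: For some $K>0$, one has $\beta_{n+1}-\beta_n\le K$ for all large $n$.

By $\mathbf H_1$, the operator $\partial\Phi+N_C$ has a nonempty graph, so $\Phi+\delta_C$ is proper and the optimal value is finite. By maximality, the inclusion $\partial\Phi+N_C\subset\partial(\Phi+\delta_C)$ is an equality. Hence $0\in\partial\Phi(u)+N_C(u)$ for every $u\in\mathcal S$.

**Theorem 3.1** (Noun and Peypouquet [2]) *Under hypotheses $\mathbf H_1$–$\mathbf H_5$, every sequence $(x^n)$ generated by $(FBP)$ converges weakly to a point of $\mathcal S$.*

Apart from basic convex analysis, the proof uses two classical facts.

- *Descent Lemma* [9, Proposition A.24]. If $\nabla\Psi$ is $L_\Psi$-Lipschitz, then $\Psi(y)\le\Psi(x)+\langle\nabla\Psi(x),y-x\rangle+\frac{L_\Psi}{2}\|y-x\|^2$ for all $x,y\in\mathcal H$.
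- *Opial's Lemma* [10, Lemma 4.1]. Let $\mathcal S\subset\mathcal H$ be nonempty. If $\lim_n\|x^n-u\|$ exists for every $u\in\mathcal S$, and all weak sequential cluster points of $(x^n)$ lie in $\mathcal S$, then $(x^n)$ converges weakly to a point of $\mathcal S$.

Assume $\mathbf H_1$–$\mathbf H_5$ for the rest of this section. After discarding finitely many iterations, we may suppose that the inequalities in $\mathbf H_3$ and $\mathbf H_5$ hold for all $n\ge1$, and that every $\Phi(x^n)$ is finite. After subtracting a constant from $\Phi$, we may also suppose that $\min_C\Phi=0$.

Fix any $u\in\mathcal S$, so that $\Omega_n(u)=0$, and set

$$h_n=\tfrac12\|x^n-u\|^2.$$

Choose $p\in N_C(u)$ with $-p\in\partial\Phi(u)$. Then

$$\Phi(x)\ge-\langle p,x-u\rangle\qquad\text{for all }x\in\mathcal H.\tag{1}$$

The first lemma does not involve the iterates.

**Lemma 3.1** *There is a nonnegative sequence $(\varepsilon_n)\in\ell^1$ such that*

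$$\frac\gamma2\,\Psi(x)\le\lambda_n\Omega_n(x)+\varepsilon_n\qquad\text{for all }x\in\mathcal H\text{ and }n\ge1.$$

*Proof.* Set $\eta_n=\Psi^*(2p/\beta_n)-\sigma_C(2p/\beta_n)$. Since $2p/\beta_n\in N_C(u)$, the definition of $\Psi^*$ and (1) give

$$\eta_n\ \ge\ \frac2{\beta_n}\langle p,x-u\rangle-\Psi(x)\ \ge\ -\frac{2}{\beta_n}\Phi(x)-\Psi(x)\ =\ \Psi(x)-\frac2{\beta_n}\Omega_n(x).$$

The choice $x=u$ shows that $\eta_n\ge0$, and $\mathbf H_4$ applied to $2p$ shows that $(\eta_n)\in\ell^1$. Multiply the inequality by $\lambda_n\beta_n/2\in[\gamma/2,\Gamma/2]$ and take $\varepsilon_n=\Gamma\eta_n/2$. □

The second lemma concerns a single iteration. It rests on inequality (2) below, which is standard for proximal-gradient steps (compare [11, Lemma 2.3]).

**Lemma 3.2** *Let $c>0$. For all large $n$,*

$$(1+c\lambda_n)\,\Omega_n(x^{n+1})+c\,h_{n+1}\le\Omega_n(x^n)+c\,h_n.$$

*Proof.* Write $d=x^{n+1}-x^n$, $g=\nabla\Psi(x^n)$ and $\kappa=\Gamma L_\Psi/2<1$, and let $z\in\operatorname{dom}\Phi$. By $(FBP)$ we have $-d/\lambda_n-\beta_ng\in\partial\Phi(x^{n+1})$, so

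$$\Phi(x^{n+1})\le\Phi(z)+\langle d/\lambda_n+\beta_ng,\;z-x^{n+1}\rangle.$$

The Descent Lemma and the convexity inequality $\Psi(x^n)\le\Psi(z)+\langle g,x^n-z\rangle$ give

$$\Psi(x^{n+1})\le\Psi(z)-\langle g,z-x^{n+1}\rangle+\frac{L_\Psi}2\|d\|^2.$$

Add $\beta_n$ times the second inequality to the first. The terms in $g$ cancel, and

$$\Omega_n(x^{n+1})\le\Omega_n(z)+\frac1{\lambda_n}\Big[\langle d,z-x^{n+1}\rangle+\kappa\|d\|^2\Big].\tag{2}$$

The inner product equals $-\|d\|^2$ for $z=x^n$, and $h_n-h_{n+1}-\frac12\|d\|^2$ for $z=u$. Adding (2) at $z=x^n$ to $c\lambda_n$ times (2) at $z=u$, we obtain

$$(1+c\lambda_n)\,\Omega_n(x^{n+1})\le\Omega_n(x^n)+c\,(h_n-h_{n+1})+\Big[c\Big(\kappa-\frac12\Big)-\frac{1-\kappa}{\lambda_n}\Big]\|d\|^2.\tag{3}$$

Since $\kappa<1$ and $\lambda_n\to0$, the last bracket is eventually negative. □

*Proof of Theorem 3.1.* Define the residual

$$r_n=\lambda_n\Omega_n(x^{n+1})+\varepsilon_n.$$

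Lemma 3.1 says that $r_n\ge\frac\gamma2\Psi(x^{n+1})\ge0$. With $a=2K/\gamma$, hypothesis $\mathbf H_5$ therefore gives

$$\Omega_{n+1}(x^{n+1})\le\Omega_n(x^{n+1})+K\Psi(x^{n+1})\le\Omega_n(x^{n+1})+a\,r_n.\tag{4}$$

Take any $c>a$ and set $V_n=\Omega_n(x^n)+c\,h_n$. Combining (4) with Lemma 3.2, we get

$$V_{n+1}+(c-a)\,r_n\le V_n+c\,\varepsilon_n\qquad\text{for all large }n.\tag{5}$$

By (1), $V_n\ge-\langle p,x^n-u\rangle+\frac c2\|x^n-u\|^2\ge-\|p\|^2/(2c)$. So the sequence $V_n+c\sum_{k\ge n}\varepsilon_k$ is bounded from below and, by (5), eventually nonincreasing. Hence $(V_n)$ converges, and summing (5) shows that $(r_n)\in\ell^1$.

This holds for every $c>a$. Subtracting the sequences $(V_n)$ given by two values of $c$, we see that $(h_n)$ converges, and then so does $(\Omega_n(x^n))$. As $u\in\mathcal S$ was arbitrary, the first condition of Opial's Lemma holds.

Since $(r_n)\in\ell^1$ and $(\lambda_n)\notin\ell^1$, we have $r_n\to0$ and $\liminf_n r_n/\lambda_n=0$. In particular, $\Psi(x^n)\to0$. Moreover, $\Omega_n(x^{n+1})\le r_n/\lambda_n$, so (4) yields

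$$\limsup_{n\to\infty}\Phi(x^n)\le\lim_{n\to\infty}\Omega_n(x^n)\le\liminf_{n\to\infty}\Big(\frac{r_n}{\lambda_n}+a\,r_n\Big)=0.\tag{6}$$

Both $\Psi$ and $\Phi$ are weakly lower-semicontinuous. Thus every weak sequential cluster point $\bar x$ of $(x^n)$ satisfies $\Psi(\bar x)=0$ and $\Phi(\bar x)\le0$, which means that $\bar x\in\mathcal S$. Opial's Lemma completes the proof. □

## 4 Concluding Remarks

The argument also gives the convergence of the values. Weak convergence to a solution implies $\liminf_n\Phi(x^n)\ge\min_C\Phi$. Together with (6), this shows that $\Phi(x^n)\to\min_C\Phi$ and $\beta_n\Psi(x^n)\to0$ under $\mathbf H_1$–$\mathbf H_5$. The first of these limits is known from [8, Theorem 3].

The coefficients in $V_n$ do not depend on $n$, and this is why the one-sided bound $\mathbf H_5$ suffices. In [7] the penalized value carries a weight that depends on $n$, and the resulting terms are estimated from both sides using the explicit formula for the parameters. Here $(\beta_n)$ may be quite irregular. For instance, take $\beta_n=2n-2^k$ for $2^k\le n<2^{k+1}$, and $\lambda_n=\gamma/\beta_n$ with $0<\gamma<2/L_\Psi$. Then $\mathbf H_2$, $\mathbf H_3$ and $\mathbf H_5$ hold, although $\beta_n$ loses about a third of its value infinitely often.

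Finally, the condition $(\lambda_n)\in\ell^2$ served only to fix the sign of the bracket in (3). With the other assumptions unchanged, including $(\lambda_n)\notin\ell^1$, it can be replaced by $\lambda_n\to0$, and it can be omitted when $\Gamma\le1/L_\Psi$. The more general result [8, Theorem 3] also covers bounded stepsizes that do not tend to zero when $1/L_\Psi<\Gamma<2/L_\Psi$. That case lies outside Theorem 3.1, and we do not treat it here.

## References

1. Attouch, H., Czarnecki, M.-O., Peypouquet, J.: Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities, SIAM J. Optim., 21, no. 4, 1251–1274 (2011)
2. Noun, N., Peypouquet, J.: Forward-backward penalty scheme for constrained convex minimization without inf-compactness, J. Optim. Theory Appl., 158, no. 3, 787–795 (2013)
3. Attouch, H., Czarnecki, M.-O.: Asymptotic behavior of coupled dynamical systems with multiscale aspects, J. Differential Equations, 248, no. 6, 1315–1344 (2010)
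4. Attouch, H., Czarnecki, M.-O., Peypouquet, J.: Prox-penalization and splitting methods for constrained variational problems, SIAM J. Optim., 21, no. 1, 149–173 (2011)
5. Peypouquet, J.: Coupling the gradient method with a general exterior penalization scheme for convex minimization, J. Optim. Theory Appl., 153, no. 1, 123–138 (2012)
6. Boţ, R.I., Csetnek, E.R., Nimana, N.: Gradient-type penalty method with inertial effects for solving constrained convex optimization problems with smooth data, Optim. Lett., 12, no. 1, 17–33 (2018)
7. Boţ, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389 (2025)
8. Czarnecki, M.-O., Noun, N., Peypouquet, J.: Splitting forward-backward penalty scheme for constrained variational problems, J. Convex Anal., 23, no. 2, 531–565 (2016). Theorem numbers refer to arXiv:1408.0974
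9. Bertsekas, D.: Nonlinear programming, Athena Scientific, Belmont, MA (1999)
10. Peypouquet, J., Sorin, S.: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, J. Convex Anal., 17, no. 3-4, 1113–1163 (2010)
11. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci., 2, no. 1, 183–202 (2009)
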